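# Conditions for Robustness and Posterior Collapse in Bayesian Student-$t$ Linear Regression with Unknown Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of freedom of a Student-$t$ linear regression model are often given a prior, so that the data can choose how robust the analysis should be. This study determines how that model resolves a conflict between outliers and non-outliers. For every proper prior on the degrees of freedom, we give necessary and sufficient conditions for the posterior to remain bounded as the outliers diverge, and we identify its limit. If the support of the prior reaches zero, one outlier makes the posterior of the coefficients collapse onto finitely many exact fits. We then locate the onset of this failure in large samples. With $l$ outliers of size $\omega\ge\sqrt n$ among $n$ observations, the usual priors retain the root-$n$ rate if and only if $l\log\omega=O(n)$. When $l\log\omega/n\to\infty$, the exact rate is $\min\{\sqrt{l\log\omega}/n,\ n^{-1/3}\}$ and the coverage of credible intervals tends to zero. A positive lower bound on the degrees of freedom restores the root-$n$ rate.

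*Keywords:* Outlier, Linear regression model, Degrees of freedom, Resolution of conflict, Cube-root asymptotics

## 1 Introduction

Replacing normal errors by Student-$t$ errors is a standard way to protect a regression against outliers (Lange et al., 1989). Its Bayesian justification is the theory of conflict resolution, which studies the posterior as some observations move to infinity (Dawid, 1973; Andrade and O'Hagan, 2011; O'Hagan and Pericchi, 2012).

For regression, this theory treats the degrees of freedom (DoFs) $\gamma$ as known. With $p$ coefficients, $l$ outliers and $k$ non-outliers, Hayashi (2020) gave the conditions $l<k$ and $l\gamma<k-p$, together with restrictions on the hat matrix. Gagnon and Hayashi (2023) proved, under related conditions, that each outlier leaves only a factor $\sigma^\gamma$ in the limiting posterior. Gagnon (2025) covered a general class of heavy-tailed errors under light-tailed priors on the coefficients. Hayashi (2020) left the model with unknown DoFs as an open problem.

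That model is widely used, for example with the independence Jeffreys prior of Fonseca et al. (2008), but less is known about its robustness. Fernández and Steel (1999) showed that small DoFs make the likelihood unbounded at exact fits. Lucas (1997) showed that estimating the DoFs gives unbounded influence and change-of-variance functions. In the simulations of Ng et al. (2026), by contrast, estimated DoFs often perform well under moderate contamination. The closest result to ours is Remark 5 of Arashi and Sadeghkhani (2026): under proper priors with a *finite* set of DoFs, diverging outliers select the smallest value. This leaves out the Jeffreys, gamma and exponential priors, whose support reaches zero.

Theorem 1 gives the exact conditions for rejecting outliers under an arbitrary proper prior on $\gamma$. Theorem 2 shows that priors reaching zero produce a new kind of limit. The posterior of the coefficients becomes discrete, with explicit weights on the hyperplanes through $p$ non-outliers. Proper priors on the coefficients and the scale do not prevent this.

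Theorem 3, the main result, lets the sample size, the number of outliers and their size $\omega$ vary together. For the usual priors reaching zero, the quantity $\lambda=l\log\omega/n$ determines the outcome.

| Size of $\lambda$ | Estimation error | Limit distribution |
|---|---|---|
| bounded | $O_p(n^{-1/2})$ | |
| $1\ll\lambda\ll n^{1/3}$ | $(\lambda/n)^{1/2}$ | normal |
| $\lambda\gtrsim n^{1/3}$ | $n^{-1/3}$ | minimizer of a Gaussian process with quadratic drift |

In the last two rows, the spread of the posterior is negligible compared with its error. The last row includes the limit law of Chernoff (1964), and its proof uses the approach of Kim and Pollard (1990). A similar contrast between normal and cube-root limits arises when the maximum score estimator is smoothed (Horowitz, 1992). Here the outliers set the amount of smoothing.

Section 2 bounds the marginal likelihood. Section 3 treats a fixed sample, Section 4 treats large samples, and Section 5 concludes.

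## 2 Conflicting Information When the Degrees of Freedom Are Unknown

Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i^T$, and let $\mu$ be a probability measure on $(0,\infty)$.

**Model**
$$
\begin{cases}
y_i=x_i^T\beta+\sigma u_i,\qquad u_i\mid\gamma\sim t_\gamma\ \text{independently}\quad(i=1,\dots,n),\\
\text{prior: } d\beta\ \sigma^{-1}d\sigma\ \mu(d\gamma).
\end{cases}\tag{1}
$$

Let $\gamma_0\ge0$ be the infimum of the support of $\mu$. Following Hayashi (2020), we put $y=a+\omega b$ and let $\omega\to\infty$. The outliers form the set $L=\{i:b_i\ne0\}$, of size $l\ge1$. The non-outliers form its complement $K$, of size $k$.

Write $r_i(\beta)=y_i-x_i^T\beta$, $s=\sigma\sqrt\gamma$ and $\langle r\rangle_s=(r^2+s^2)^{1/2}$. The error density is
$$
q(r)=q_{s,\gamma}(r)=A_\gamma s^\gamma\langle r\rangle_s^{-(1+\gamma)},\qquad A_\gamma=\frac{\Gamma((\gamma+1)/2)}{\sqrt\pi\,\Gamma(\gamma/2)}.
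$$
We have $A_\gamma\sim\gamma/2$ as $\gamma\to0$. Also $A_\gamma\le\gamma/2$, because $\langle r\rangle_1\le1+|r|$. Hence a variable $U_1$ with density $q$ satisfies
$$
P(|U_1|>\eta)\le(s/\eta)^\gamma.\tag{2}
$$
For fixed $\gamma_1>0$, the standard $t$ densities satisfy
$$
f_\gamma\le Cf_{\gamma_1}\qquad(\gamma\ge\gamma_1).\tag{3}
$$
Indeed, their normalizing constants are bounded, and $(1+u^2/\gamma)^{\gamma+1}\ge\{1+u^2/(\gamma_1+1)\}^{\gamma_1+1}$.

Define the likelihood and the unnormalized conditional posterior by
$$
\mathcal L(\beta,s,\gamma)=\prod_{i=1}^nq(r_i(\beta)),\qquad m_\gamma(\mathcal A)=\int_{\mathcal A}\mathcal L\,d\beta\,\frac{ds}s,
$$
and write $m_\gamma$ for the total mass. The positive constants $c$ and $C$ may change from line to line.

In Sections 2 and 3, $X$, $a$ and $b$ are fixed, and we assume the following.

**(F)** We have $k>p$, and every diagonal element $h_{ii}$ of the hat matrix is less than 1. For every $\beta$, the rows $x_i$ with $a_i=x_i^T\beta$ are linearly independent.

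The last requirement holds for almost every $a$. Repeated rows and categorical covariates are allowed.

A *basis* is a set $B$ of $p$ indices for which $X_B$ is invertible. Its *elemental fit* is $\beta_B=X_B^{-1}y_B$. Write $x_j=\sum_{i\in B}c^B_{ji}x_i$ and $\kappa=1+\max_{B,j}\sum_i|c^B_{ji}|$. Then
$$
r_j(\beta)=r_j(\beta_B)+\sum_{i\in B}c^B_{ji}r_i(\beta).\tag{4}
$$
Taking the residuals in $B$ as coordinates gives
$$
m_\gamma(\mathcal A)=\frac1{|\det X_B|}\int_0^\infty E\Big[1_{\mathcal A}(\beta,s)\prod_{j\notin B}q(r_j(\beta))\Big]\frac{ds}s,\tag{5}
$$
where $\beta=\beta_B-X_B^{-1}U$ and $U$ has $p$ independent coordinates with density $q$.

Given $\beta$, scan the observations in increasing order of $|r_i(\beta)|$, breaking ties by index. Keep each row that is linearly independent of those already kept. Let $E_B$ be the set of $\beta$ for which this produces $B$. Related decompositions appear in Fernández and Steel (1999) and Gagnon et al. (2020).

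**Lemma 1.** *Let $\beta\in E_B$ and $j\notin B$. Then $|r_j(\beta)|\ge|r_i(\beta)|$ whenever $c^B_{ji}\ne0$, and $|r_j(\beta)|\ge|r_j(\beta_B)|/\kappa$.*

*Proof.* The row $x_j$ was skipped, so it lies in the span of rows kept earlier. This proves the first claim. The second then follows from (4). ∎

Let $\|\cdot\|_0$ count nonzero coordinates, and put
$$
\theta_B=X_B^{-1}b_B,\qquad d_B=\|b-X\theta_B\|_0,\qquad d=\min_\theta\|b-X\theta\|_0\le l.
$$
Every minimizer $\theta$ equals some $\theta_B$. Otherwise, the rows that it fits would not span $\mathbb R^p$, and moving $\theta$ orthogonally to them would fit one more row.

**Lemma 2.** *Fix $\gamma_1>0$ with $l(1+\gamma_1)<n-p$. Uniformly in $\gamma\le\gamma_1$ and large $\omega$:*

*(i) $m_\gamma(E_B)\le C\gamma^{n-p-1}\omega^{-d(1+\gamma)}$, with an additional factor $\omega^{-c}$ if $d_B>d$;*

*(ii) $m_\gamma(|\beta-\beta_B|\le1)\ge c\gamma^{n-p-1}\omega^{-d(1+\gamma)}$ if $d_B=d$.*

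*Proof.* Among the residuals $r_j(\beta_B)$ with $j\notin B$, exactly $d_B$ have order $\omega$. By (F), the others are nonzero constants. Lemma 1 therefore gives, on $E_B$ and for any real $d'\in[0,d_B]$,
$$
\prod_{j\notin B}q(r_j(\beta))\le C\gamma^{n-p}\omega^{-d'(1+\gamma)}\times
\begin{cases}s^{(n-p)\gamma},&s\le1,\\ s^{d'(1+\gamma)-(n-p)},&s>1.\end{cases}\tag{6}
$$
Take $d'=d$, or $d'$ slightly larger than $d$ if $d_B>d$, keeping $d'(1+\gamma_1)<n-p$. Integration in (5) proves (i).

For (ii), choose $\eta\in(0,1)$ such that $|U|_\infty\le\eta$ implies $|\beta-\beta_B|\le1$. For $s\le\eta$, this event has probability at least $\{1-(s/\eta)^\gamma\}^p$. On it, the product in (5) is at least $c\gamma^{n-p}s^{(n-p)\gamma}\omega^{-d(1+\gamma)}$. Now substitute $v=(s/\eta)^\gamma$. ∎

Since $k>p$, such a $\gamma_1$ exists. Lemma 2 and (3) show that the posterior is proper for large $\omega$.

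## 3 Necessary and Sufficient Conditions for Rejecting Outliers

Let $\Pi$ denote the posterior. We say that it *remains bounded* if
$$
\lim_{R\to\infty}\limsup_{\omega\to\infty}\Pi(|\beta|+\sigma>R)=0.
$$

**Theorem 1 (Rejection of $l$ outliers with unknown DoFs).** *Under (1) and (F), the posterior remains bounded if and only if both of the following hold:*

(1a) $\|b-X\theta\|_0>l$ *for every* $\theta\ne0$;

(1b) $l\gamma_0<k-p$.

*In that case, $\gamma\to\gamma_0$ in posterior probability. If also $\gamma_0>0$, the posterior of $(\beta,\sigma)$ converges in total variation to the density proportional to*
$$
\sigma^{l\gamma_0-1}\prod_{i\in K}\sigma^{-1}f_{\gamma_0}\{r_i(\beta)/\sigma\}.\tag{7}
$$

*Proof.* Condition (1b) is equivalent to $l(1+\gamma_0)<n-p$.

*Necessity of (1b).* Suppose that (1b) fails, so that $\gamma_0>0$. Let $\mathcal D=\{|\beta|\le R,\ \sigma\le R\}$ and fix $\gamma$. On $\mathcal D\cap E_B$, each outlier has density at most $Cs^\gamma\omega^{-(1+\gamma)}$. By Lemma 1, the densities indexed by $K\setminus B$ are bounded. The product of those indexed by $K\cap B$ has a bounded integral over $|\beta|\le R$. Thus $m_\gamma(\mathcal D)=O(\omega^{-l(1+\gamma)})$. By (3) and dominated convergence,
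$$
\omega^{l(1+\gamma_0)}\int m_\gamma(\mathcal D)\,\mu(d\gamma)\le C\mu(\{\gamma_0\})+o(1).
$$
Rescaling $(\beta,s)$ by $\omega$ and applying Fatou's lemma gives $\int m_\gamma\,d\mu\ge c\omega^{-(n-p)}$. Hence $\Pi(\mathcal D)\to0$ if $\gamma_0$ is not an atom of $\mu$. If it is an atom, the same conclusion holds because Fatou's lemma gives
$$
\liminf\omega^{l(1+\gamma_0)}m_{\gamma_0}\ge c\int_1^\infty s^{l\gamma_0-k+p}\,\frac{ds}s=\infty.
$$

From now on, assume (1b) and take $\gamma_1>\gamma_0$ in Lemma 2.

*Necessity of (1a).* If (1a) fails, some $\theta_B\ne0$ has $d_B=d$, and $|\beta_B|\to\infty$. Lemma 2 and (3) give $\Pi(\gamma\le\gamma_1)\ge c$. Lemma 2 also gives $\Pi(|\beta-\beta_B|\le1\mid\gamma)\ge c$ for $\gamma\le\gamma_1$. So the posterior does not remain bounded.

*Sufficiency.* Under (1a), we have $d=l$, and $d_B=l$ exactly when $B\subset K$. Let $\gamma_0<\gamma_2<\gamma_3\le\gamma_1$. The set $\{\gamma>\gamma_3\}$ has unnormalized mass $O(\omega^{-l(1+\gamma_3)})$, whereas the total mass is at least $c\omega^{-l(1+\gamma_2)}$. Thus $\gamma\to\gamma_0$.

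It remains to study the posterior given $\gamma$ along an arbitrary sequence $(\gamma,\omega)\to(\gamma_0,\infty)$. By Lemma 2, the cells with $B\not\subset K$ are negligible.

Let $\gamma_0>0$. Then $\omega^{l(1+\gamma)}\mathcal L$ converges pointwise to a multiple of $s^{l\gamma_0}\prod_{i\in K}q_{s,\gamma_0}(r_i)$. By (6), on the cells with $B\subset K$ it is dominated by
$$
C\min(s^c,s^{-c})\sum_{B\subset K}\prod_{i\in B}q_{s,\gamma}(r_i(\beta)).
$$
This bound converges pointwise, and its integral is finite and independent of $\gamma$. Generalized dominated convergence and Scheffé's lemma give (7). For $\gamma_0=0$, boundedness follows from Theorem 2(i) below. ∎

*Remark.* Suppose that any $p$ rows of $X$ are linearly independent. Then the smallest possible value of $\|X_K\theta\|_0$ for $\theta\ne0$ is $k-p+1$. Thus (1a) holds for all $b$ with support $L$ if and only if $l\le k-p$. Counting conditions of this kind also govern breakdown for fixed designs (Mizera and Müller, 1999).

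For a basis $B\subset K$, the fit $\beta_B$ does not depend on $\omega$. Define
$$
w_B=\Big\{|\det X_B|\prod_{j\in K\setminus B}|r_j(\beta_B)|\Big\}^{-1}.
$$

**Theorem 2 (Collapse onto elemental fits).** *Assume (F), (1a) and $\gamma_0=0$, and let $\omega\to\infty$.*

*(i) Under (1), the posterior of $(\beta,\sigma^\gamma)$ converges weakly to*
$$
\frac{\sum_{B\subset K}w_B\delta_{\beta_B}}{\sum_{B\subset K}w_B}\ \otimes\ \mathrm{Beta}(n-p,\,p+1).
$$
*In particular, $\sigma\to0$ in posterior probability.*

*(ii) Replace the prior by $\varphi(\beta)\,d\beta\,\nu(d\sigma)\,\mu(d\gamma)$. Let $\varphi$ be bounded, continuous and positive, and let $\nu$ be a probability measure with $\int\{\log_+(1/\sigma)\}^p\,d\nu<\infty$. Then the posterior of $(\beta,\sigma)$ converges weakly to the probability measure proportional to $\sum_{B\subset K}w_B\varphi(\beta_B)\,\delta_{\beta_B}\otimes\nu$.*

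*Proof.* Let $B\subset K$ and $i\in B$. We first show that $c^B_{ji}\ne0$ for some $j\in K\setminus B$. Otherwise, some $\theta\ne0$ is orthogonal to all rows in $K\setminus\{i\}$. Since $h_{ii}<1$, there is a $j\in L$ with $x_j^T\theta\ne0$. Rescale $\theta$ so that $x_j^T\theta=b_j$. Then $\|b-X\theta\|_0\le l$, contrary to (1a). By Lemma 1, it follows that
$$
\max_{j\in K\setminus B}|r_j(\beta)|\ge\max_{i\in B}|r_i(\beta)|\qquad(\beta\in E_B).\tag{8}
$$

(i) As shown above, it suffices to let $(\gamma,\omega)\to(0,\infty)$ and consider cells with $B\subset K$. By (6), the region $s>1$ has conditional probability $O(\gamma)$. On $s<1$, put $v=s^\gamma$, so that $ds/s=dv/(\gamma v)$. For fixed $v\in(0,1)$ and every fixed $\eta>0$,
$$
P(|U_1|>\eta)=2A_\gamma v\int_\eta^\infty\langle u\rangle_s^{-(1+\gamma)}du\longrightarrow v.
$$
Therefore, for small $\eta$, we have $P(|U|_\infty\le\eta)\to(1-v)^p$ and $P(\eta<|U|_\infty\le1/\eta)\to0$.

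Consider the normalized integrand in (5),
$$
F=\gamma^{-(n-p)}\omega^{l(1+\gamma)}1_{E_B}(\beta)\prod_{j\notin B}q(r_j(\beta)).
$$
By Lemma 1 and (8), $F\le Cv^{n-p}/(1\vee|U|_\infty)$. If $|U|_\infty\le\eta$ and $\eta$ is small, then $\beta\in E_B$ and
$$
F=(v/2)^{n-p}\prod_{j\in K\setminus B}|r_j(\beta_B)|^{-1}\prod_{j\in L}|b_j|^{-1}\,\{1+O(\eta)+o(1)\}.
$$
Apply dominated convergence in $v$, and then let $\eta\to0$. The conditional law of $(\beta,v)$ converges to a multiple of
$$
\sum_{B\subset K}w_B\delta_{\beta_B}\otimes v^{n-p-1}(1-v)^p\,dv.
$$
Finally, $\sigma^\gamma=v\gamma^{-\gamma/2}$ and $\gamma^{-\gamma/2}\to1$.

(ii) Restricting the parameters to compact sets shows that, for every $\eta>0$, the total mass is at least $c_\eta\omega^{-l(1+\eta)}$. The last factor in (6) is at most 1. Hence (3) and (6) again show that $\gamma\to0$ and that cells with $B\not\subset K$ are negligible.

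Let $B\subset K$, $\gamma\le1/(2n)$ and $u=(r_i(\beta))_{i\in B}$. By Lemma 1 and (8), on $E_B$,
$$
\gamma^{-n}\omega^{l(1+\gamma)}\mathcal L
\le\frac{Cs^{(n-p)\gamma}}{1\vee s\vee|u|_\infty}\prod_{i\in B}\langle u_i\rangle_s^{-1}
\le C\prod_{i\in B}\frac{(1\vee|u_i|)^{-1/(2p)}}{\langle u_i\rangle_s}.
$$
The integral of this bound over $u$ is at most $C\{1+\log_+(1/s)\}^p$. Its integral over $|u|_\infty>\eta$ is at most $C_\eta\{1+\log_+(1/s)\}^{p-1}$. For fixed $\sigma$ and $s=\sigma\sqrt\gamma$, we have $s^\gamma\to1$ and
$$
\int_{-\eta}^{\eta}\langle u\rangle_s^{-(1+\gamma)}du\sim\log(1/\gamma).
$$
After division by $\{\log(1/\gamma)\}^p$, the measure in $\beta$ thus converges to a multiple of $\sum_Bw_B\varphi(\beta_B)\delta_{\beta_B}$. The multiple does not depend on $\sigma$. The moment condition on $\nu$ permits dominated convergence in $\sigma$. ∎

### 3.1 Example

In the location model, $w_i=\prod_{j\in K\setminus\{i\}}|y_i-y_j|^{-1}$. Take the non-outliers $-2,-1,0,1,2$ and one diverging outlier. Under (1) with any $\mu$ reaching zero, the posterior of the location converges to the distribution on these five points with probabilities $(1,4,6,4,1)/16$. In general, the point of largest weight is the mode-myriad of Gonzalez and Arce (2001), which arises as a small-scale limit of Cauchy location estimators.

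## 4 Limitation of the Model in Large Samples

We now let $n\to\infty$ with $p$ fixed, using model (1). Assumption (F) is replaced by the following.

**(L1)** The vectors $x_i=(1,z_i^T)^T$ are i.i.d., and $z_i$ has a bounded density with bounded support. The case $p=1$ is allowed. Put $\Sigma=E(x_ix_i^T)$.

**(L2)** We have $a_i=x_i^T\beta^*+e_i$, where the $e_i$ are i.i.d. and independent of the covariates. Their density $g$ is positive, symmetric and nonincreasing on $[0,\infty)$. It has finite variance and a bounded continuous second derivative.

**(L3)** The vector $b$ is nonrandom, with $1\le|b_i|\le C$ on $L$. Moreover, $\omega=\omega_n\ge\sqrt n$ and $l/n\to\varepsilon$, where $0\le\varepsilon<\min\{1/2,\,1/(1+\gamma_0)\}$.

There is no upper bound on $\omega_n$. For priors reaching zero, we use the following condition.

**(P)** Near zero, $\mu$ has a density between two positive multiples of $\gamma^{\alpha-1}$, for some $\alpha>0$.

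It holds for all gamma priors and, with $\alpha=1/2$, for the independence Jeffreys prior. Put
$$
\lambda=\frac{l\log\omega}n,\qquad H=-\int\frac{g'(u)}u\,du>0,\qquad s_n=\frac1{(1-\varepsilon)\pi g(0)\lambda}.
$$

In this section, $(\beta,\sigma,\gamma)$ also denotes a posterior draw. Probability statements refer to the joint law of the data and the draw, and "w.h.p." means with probability tending to one. Constants do not depend on $n$ or $\omega$. By translation equivariance, we set $\beta^*=0$ in the lemmas and proofs.

**Lemma 3.** *There is a constant $D$ such that, with $\delta=n^{-D}$, the following hold w.h.p.*

*(i) Every set $B$ of $p$ indices satisfies $|\det X_B|\ge\delta$ and $|r_j(\beta_B)|\ge n\kappa\delta$ for all $j\notin B$.*

*(ii) For all $\beta$ and $h>0$, both $\#\{i:|r_i(\beta)|\le h\}$ and $\#\{i\in K:|r_i(\beta)|\le h(1\vee|\beta|)\}$ are at most $Cnh+n^{2/3}$.*

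*(iii) We have $\sum e_i^2\le Cn$. For $i\in L$ and $|\beta|\le c\omega$, we have $\omega/2\le|r_i(\beta)|\le C\omega$.*

*Proof.* By (L1), for each unit vector $\theta$, either $x_i^T\theta$ has a density bounded by $C$, or $|x_i^T\theta|\ge1/2$ almost surely. Thus $P(|x_i^T\theta|\le h)\le Ch$.

Write $|\det X_B|$ as the product of the distances of each row from the span of the preceding rows. This gives $P(|\det X_B|\le h^p)\le Ch$. Hence, w.h.p., all the determinants exceed $n^{-p(p+1)}$ in absolute value, and $\kappa\le Cn^{p(p+1)}$ by Cramer's rule. Each $r_j(\beta_B)$ has a density bounded by $g(0)$, so w.h.p. all of them exceed $n^{-p-2}$ in absolute value. This proves (i).

Each event counted in (ii) has probability at most $Ch$. For the second count with $|\beta|>1$, this follows from the dichotomy above and the inequality $|u|g(u)\le1$. The slabs $\{(x,y):|y-x^T\beta|\le t\}$ form a Vapnik–Chervonenkis (VC) class. The counts therefore differ from their means by $O_p(\sqrt n)$, uniformly.

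Finite variance gives $\max|e_i|=o_p(\sqrt n)$, and (iii) follows. ∎

We work on this event from now on. As $s\to0$, the likelihood develops a spike at every elemental fit. The next lemma shows that the spikes contribute a common factor, up to powers of $n$. This is what allows arbitrarily large outliers.

Put $\bar s=s\vee\delta$. Define $J=1$ for $s\ge\delta$, and
$$
J=\gamma^{-p}(s/\delta)^{(n-p)\gamma}P(|U_1|\le\delta)^p\qquad(s<\delta).
$$
By (2) and the substitution $v=(s/\delta)^\gamma$,
$$
n^{-C}\gamma^{-p-1}\le\int_0^\delta J\,\frac{ds}s\le\gamma^{-p-1}.\tag{9}
$$
Fix $\gamma_1>\gamma_0$ with $\varepsilon(1+\gamma_1)<1$.

**Lemma 4.** *For $\gamma\le\gamma_1$, $s>0$, $N\ge1$ and measurable $\mathcal A\subset\{|\beta|\le N\}$,*
$$
\int_{\mathcal A}\mathcal L(\beta,s,\gamma)\,d\beta\le(nN)^CJ\sup_{\mathcal A}\mathcal L(\cdot,\bar s,\gamma),\qquad
\int_{\mathbb R^p}\mathcal L(\beta,s,\gamma)\,d\beta\ge n^{-C}J\sup_{\mathbb R^p}\mathcal L(\cdot,\bar s,\gamma).
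$$

*Proof.* For $s\ge\delta$, the first bound is immediate. The second holds because $\log\mathcal L$ is $Cn/\delta$-Lipschitz in $\beta$.

Let $s<\delta$. On $E_B$, Lemmas 1 and 3 give $|r_j(\beta)|\ge n\delta$ for $j\notin B$. The residuals in $B$ are the $p$ smallest, so they are at most $CnN$ in absolute value on $\mathcal A$. Therefore
$$
\prod_{j\notin B}q_{s,\gamma}(r_j)\le C(s/\delta)^{(n-p)\gamma}\prod_{j\notin B}q_{\delta,\gamma}(r_j)\le(nN)^C\gamma^{-p}(s/\delta)^{(n-p)\gamma}\mathcal L(\beta,\delta,\gamma).
$$
By unimodality, $P(|U_1|\le CnN)\le(CnN/\delta)P(|U_1|\le\delta)$. Integrating over the residuals in $B$, and summing over at most $n^p$ cells, proves the upper bound.

For the lower bound, consider $\sum_i\log(|r_i(\beta)|+\delta)$. It is bounded below, and it is concave on each polyhedron on which the residuals have constant signs. These polyhedra contain no lines, so the minimum is attained at a vertex $\beta_B$. At most $p$ residuals are smaller than $n\delta$ in absolute value, so this function differs from $\sum_i\log\langle r_i(\beta)\rangle_\delta$ by at most $C$. Consequently,
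$$
\mathcal L(\beta_B,\delta,\gamma)\ge c\sup\mathcal L(\cdot,\delta,\gamma).
$$
If $|U|_\infty\le\delta$, then (4) gives $|r_j(\beta)|\le(1+1/n)|r_j(\beta_B)|$ for $j\notin B$. Since $q_{\delta,\gamma}(0)\le\gamma/\delta$, we obtain
$$
\prod_{j\notin B}q_{s,\gamma}(r_j(\beta))\ge c(s/\delta)^{(n-p)\gamma}(\delta/\gamma)^p\mathcal L(\beta_B,\delta,\gamma).
$$
Integrate over $|U|_\infty\le\delta$ and use $|\det X_B|\le C$. ∎

**Lemma 5.** *There is a constant $R$ such that, w.h.p., $|\beta|\le R$ and $\sigma\sqrt{\gamma\wedge\gamma_1}\le R$. Moreover:*

*(i) if $\lambda$ is bounded, then $\gamma\ge c$ w.h.p.;*

*(ii) if $\lambda\to\infty$, then $\gamma\to\gamma_0$ in probability;*

*(iii) if $\lambda\to\infty$ and (P) holds, then $c\le\lambda\gamma\le C$ w.h.p.*

*Proof.* Let $\gamma\le\gamma_1$, $s\ge\delta$, $N=\max(1,|\beta|,s)$ and $k'=k-n^{2/3}$. Integrating the counts of Lemma 3(ii) against $dh/h$ gives
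$$
\sum_K\log\langle r_i\rangle_s\ge k'\log N-Cn,\qquad\sum_L\log\langle r_i\rangle_s\ge l\log(1\vee s)-Cn.
$$
We claim that
$$
\mathcal L(\beta,s,\gamma)\le C^n\gamma^n\omega^{-l(1+\gamma)}N^{-cn}.\tag{10}
$$
If $N\le c\omega$, this follows from the first inequality, Lemma 3(iii), and $(1+\gamma)k'-n\gamma\ge cn$. If $N>c\omega$, the two inequalities give
$$
\log\{\gamma^{-n}\omega^{l(1+\gamma)}\mathcal L\}\le Cn+\{n\gamma-(1+\gamma)l\}\log(1\vee s)-(1+\gamma)(k'-l)\log N.
$$
The right side is affine in $\log(1\vee s)\in[0,\log N]$. At both endpoints it is at most $Cn-cn\log N$, because $\varepsilon<1/2$ and $\varepsilon(1+\gamma_1)<1$. This proves (10).

Put $\Omega_\gamma=\gamma^{n-p-1}\omega^{-l(1+\gamma)}$. Sum (10) over dyadic ranges of $N$, using Lemma 4 and (9) for $s<\delta$. For all $R\ge1$, this gives the first of the bounds
$$
m_\gamma(N\ge R)\le C^nR^{-cn}\Omega_\gamma,\qquad m_\gamma\ge C^{-n}\Omega_\gamma.\tag{11}
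$$
For the second, note that $\mathcal L\ge C^{-n}\gamma^ns^{n\gamma}\omega^{-l(1+\gamma)}$ when $|\beta|\le1$ and $s\le1$. If $\gamma\ge1/n$, integrate over $|\beta|\le1$ and $1/2\le s\le1$. If $\gamma<1/n$, use Lemma 4, (9) and $\delta^{n\gamma}\ge\delta$.

For each fixed $\gamma_2\in(\gamma_0,\gamma_1]$, it follows that
$$
\int m_\gamma\,d\mu\ge C^{-n}\omega^{-l(1+\gamma_2)}=C^{-n}e^{-n\lambda(1+\gamma_2)}.\tag{12}
$$
By (3), for $\gamma>\gamma_1$ the mass of any set of $(\beta,\sigma)$ is at most $C^n$ times its mass at $\gamma_1$. The first assertion of the lemma now follows from (11) and (12) with $R$ large.

The same bounds give, for small $\eta$ and $\gamma_2<\gamma_3\le\gamma_1$,
$$
\Pi(\gamma<\eta)\le C^n\eta^{n-p-1}e^{n\lambda\gamma_1},\qquad\Pi(\gamma>\gamma_3)\le C^ne^{-n\lambda(\gamma_3-\gamma_2)}.
$$
These prove (i) and (ii). For (iii), condition on $\gamma$ lying in a small interval on which (P) holds. By (11), the density of $\lambda\gamma$ is then within a factor $C^n$ of the gamma density with shape $n-p-1+\alpha$ and rate $n$. Outside a sufficiently wide compact subinterval of $(0,\infty)$, that gamma law has probability less than $(2C)^{-n}$. ∎

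For $\tau\ge0$, let $W_\tau$ be the continuous centered Gaussian process on $\mathbb R^p$ with $W_\tau(0)=0$ and
$$
E\{W_\tau(h)-W_\tau(h')\}^2=E\int\{\log\langle u-x_1^Th\rangle_\tau-\log\langle u-x_1^Th'\rangle_\tau\}^2du.\tag{13}
$$
Let $\xi_\tau$ be the minimizer of
$$
Y_\tau(h)=\tfrac12(1-\varepsilon)H\,h^T\Sigma h+\{(1-\varepsilon)g(0)\}^{1/2}W_\tau(h).
$$
By Lemma A.3, it exists and is unique almost surely.

**Theorem 3 (Rates and limit distributions).** *Assume (L1)–(L3). Let $\beta$ and $\beta'$ be posterior draws that are independent given the data.*

*(i) If $\lambda$ is bounded, or if $\gamma_0>0$, then $\sqrt n(\beta-\beta^*)=O_p(1)$.*

*(ii) If (P) holds, $\lambda\to\infty$ and $\lambda=o(n^{1/3})$, then*
$$
\sqrt{n/\lambda}\,(\beta-\beta^*,\ \beta'-\beta^*)\xrightarrow{d}(\xi,\xi),\qquad\xi\sim N\Big(0,\ \frac{\pi^2g(0)^2}{2H^2}\Sigma^{-1}\Big).
$$

*(iii) If (P) holds and $\lambda/n^{1/3}$ has a limit in $(0,\infty]$, then, with $\tau=\lim n^{1/3}s_n$,*
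$$
n^{1/3}(\beta-\beta^*,\ \beta'-\beta^*)\xrightarrow{d}(\xi_\tau,\xi_\tau).
$$

*Proof of (i).* By passing to subsequences, we may assume either that $\lambda$ is bounded, or that $\lambda\to\infty$ and $\gamma_0>0$. By Lemma 5, w.h.p. $|\beta|\le R$, $\sigma\le C$ and $\gamma\ge\eta$ for some fixed $\eta>0$.

Given $(\beta,\gamma)$, the log density of $\log\sigma$ has derivative
$$
-n+(1+\gamma)\sum_i\frac{r_i^2}{\gamma\sigma^2+r_i^2}.
$$
By Lemma 3(ii), an arbitrarily large proportion of the $|r_i|$ exceed a small fixed $h$. For $\sigma<h$, each such observation contributes at least $(1+\eta)/(1+\eta\sigma^2/h^2)$. The derivative is therefore at least $cn$ for all $\sigma$ below a fixed constant. Hence $\sigma\ge c$ w.h.p.

Fix $(\sigma,\gamma)$ in these ranges. Put
$$
\chi(r)=\tfrac12(1+\gamma)\log\{1+r^2/(\gamma\sigma^2)\},\qquad\psi=\chi',\qquad Q_I(\beta)=\sum_{i\in I}\chi(r_i(\beta)).
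$$
We claim that, w.h.p., $|\nabla Q_L|\le C\sqrt n$ throughout the ball $|\beta|\le R$. If $\lambda\to\infty$, then $\gamma\le\gamma_1$ w.h.p., and the gradient is at most $Cl/\omega$. If $\lambda$ is bounded, the total mass is at least $C^{-n}$ by (12), while $\mathcal L\le C^ne^{-Q_L}$. Thus $Q_L\le Cn$ at the draw, w.h.p. Lemma 3(iii) extends this bound to the ball. The inequality $r\psi(r)\le2\chi(r)$ then gives $|\nabla Q_L|\le Cn/\omega\le C\sqrt n$.

For the non-outliers, we have $|\psi'|\le C$, and $\psi(u)\ge cu/(1+u^2)$ for $u>0$. Also,
$$
\frac d{dt}E\chi(e_1-t)=\int_0^\infty\{g(u-t)-g(u+t)\}\psi(u)\,du.
$$
Comparison with Lemma A.1 at $s=1$ shows that $EQ_K(\beta)-EQ_K(0)$ lies between $cn|\beta|^2$ and $Cn|\beta|^2$ on the ball.

The coordinates of $x\psi(e-x^T\beta)$ are rational functions of fixed degree. They form VC-subgraph classes with envelope $C(1+|e|)$. Hence $\nabla Q_K-E\nabla Q_K=O_p(\sqrt n)$ uniformly in $(\beta,\sigma,\gamma)$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

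It follows that the negative conditional log density of $h=\sqrt n\beta$, minus its value at zero, lies between $c|h|^2-O_p(|h|)$ and $C|h|^2+O_p(|h|)$ on the ball. This proves (i).

*Proof of (ii) and (iii).* Put $S(\beta,s)=\sum_i\log\langle r_i(\beta)\rangle_s$, and decompose it as
$$
S=kM+Z+S_L,\qquad M(\beta,s)=E\log\langle e_1-x_1^T\beta\rangle_s.
$$
Here $Z$ is the centered sum over $K$ and $S_L$ is the sum over $L$. On $|\beta|\le R$, we have $|\nabla_\beta S_L|\le Cl/\omega\le C\sqrt n$. By Lemmas 4 and 5, the draw satisfies, w.h.p.,
$$
|\beta|\le R,\qquad c\le\lambda\gamma\le C,\qquad S(\beta,\bar s)\le\inf S(\cdot,\bar s)+\log^2n.\tag{14}
$$

*Step 1: the order of $s$.* Given $(\beta,\gamma)$, the log density of $\log s$ has derivative
$$
n\gamma-(1+\gamma)\sum_is^2/\langle r_i\rangle_s^2,
$$
which decreases in $s$. By Lemma A.2(iii), uniformly for $n^{-1/2}\le s\le1$ it equals
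$$
n\gamma-(1+\gamma)s\{k\,\partial_sM(\beta,s)+o_p(n)\}.\tag{15}
$$
Here $c\le\partial_sM\le C$, by Lemma A.1.

If $n^{1/3}s_n\to0$, then (15) tends to $-\infty$ at $s=\max(Cs_n,n^{-1/2})$ for large $C$. Hence $s=o_p(n^{-1/3})$. In the other cases, $s_n\ge cn^{-1/3}$. Then (15) tends to $+\infty$ at a small multiple of $s_n$ and to $-\infty$ at a large multiple. Hence $cs_n\le s\le Cs_n$ w.h.p.

*Step 2: a preliminary rate.* Let $\Delta_0\ge n^{-1/3}$. Applying Lemma A.2(i) to dyadic ranges of $|\beta|$ gives
$$
E\sup_{\Delta_0\le|\beta|\le R,\ \delta\le s\le C\Delta_0}\frac{|Z(\beta,s)-Z(0,s)|}{n|\beta|^2}\le\frac C{(n\Delta_0^3)^{1/2}}.
$$
On the other hand, (14) and Lemma A.1 give
$$
cn|\beta|^2\le|Z(\beta,\bar s)-Z(0,\bar s)|+C\sqrt n|\beta|+\log^2n.
$$
In case (ii), take $\Delta_0=s_n$ to obtain $|\beta|\le s_n$ w.h.p. In case (iii), take large multiples of $n^{-1/3}$ to obtain $\beta=O_p(n^{-1/3})$.

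*Step 3: the exact value of $s$.* Suppose that $s_n\ge cn^{-1/3}$. Given $(\beta,s)$, the law of $\gamma$ is proportional to $A_\gamma^ne^{-\gamma T}\mu(d\gamma)$. By Step 1 and Lemma 3(iii), w.h.p.,
$$
T=\sum_i\log(\langle r_i\rangle_s/s)=n\lambda+O(n\log\lambda).
$$
On compact subsets of $(0,\infty)$, the density of $w=\lambda\gamma$ is thus proportional to $\exp[n\{\log w-w+o(1)\}]$. Together with (14), this gives $\lambda\gamma\to1$ in probability.

Since $\beta\to0$ and $\partial_sM(0,0)=\pi g(0)$, the value of (15) at $s=(1\pm\eta)s_n$ is $\{\mp\eta+o_p(1)\}n/\lambda$. Hence $s/s_n\to1$ in probability. Combined with Step 1, this shows that $n^{1/3}\bar s\to\tau$ throughout case (iii).

*Step 4: the normal limit.* In case (ii), put $\rho=(\lambda/n)^{1/2}$. Then $\rho\asymp(ns_n)^{-1/2}=o(s_n)$. Let
$$
G=\nabla_\beta Z(0,s_n)=-\sum_{i\in K}\frac{x_ie_i}{e_i^2+s_n^2}.
$$
By Lemma A.2(ii), the second derivatives of $Z$ are $O_p(\sqrt{n/s_n^3})=o_p(n)$ for $|\beta|\le s_n$ and $s/s_n\to1$. In particular, $\nabla_\beta Z(0,s)-G=o_p(n\rho)$. Since also $\sqrt n=o(n\rho)$, we have uniformly on this range
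$$
S(\beta,s)-S(0,s)=\beta^TG+\tfrac12kH\,\beta^T\Sigma\beta+o_p(n|\beta|^2+n\rho|\beta|).\tag{16}
$$
The summands of $G$ are centered and bounded by $C/s_n$. Because $\int u^2(u^2+1)^{-2}du=\pi/2$, we have $\operatorname{Var}G\sim k\pi g(0)\Sigma/(2s_n)$. As $ns_n\to\infty$, the Lindeberg theorem gives
$$
\hat h=-(\rho kH\Sigma)^{-1}G\xrightarrow{d}\xi.
$$
By (16), the conditional density of $h=\beta/\rho$ on $|\beta|\le s_n$ is proportional to
$$
\exp\Big[-(1+\gamma)\lambda\Big\{\tfrac12(1-\varepsilon)H(h-\hat h)^T\Sigma(h-\hat h)+o_p(1+|h|^2)\Big\}\Big].
$$
Since $\lambda\to\infty$, we obtain $h-\hat h\to0$ in probability. This applies to both draws and proves (ii).

*Step 5: the cube-root limit.* In case (iii), define
$$
Y_n(h;s)=n^{-1/3}\{S(n^{-1/3}h,\bar s)-S(0,\bar s)\}.
$$
Consider compact sets of $h$, and first let $s=\tau n^{-1/3}$. The contribution of $S_L$ is $O(n^{-1/6})$. By Lemma A.1, the contribution of $kM$ tends to the quadratic part of $Y_\tau$.

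For the contribution of $Z$, substitute $e=n^{-1/3}u$ in the second moments. The variances of its increments tend to $(1-\varepsilon)g(0)$ times (13). By (A.1), the sum of the absolute third moments of its normalized summands is $O(n^{-1/3})$. Lyapunov's theorem therefore gives convergence of the finite-dimensional distributions.

Lemma A.2(i) gives asymptotic equicontinuity jointly in $(h,n^{1/3}\bar s)$. So $Y_n(\cdot\,;s)$ converges weakly to $Y_\tau$ on compact sets. By Step 3, replacing $s$ by a posterior draw changes the process by $o_p(1)$ there.

By (14), the pair $n^{1/3}(\beta,\beta')$ minimizes $Y_n(h;s)+Y_n(h';s')$ up to $o_p(1)$, where $s$ and $s'$ are the two drawn scales. By Step 2, the pair is tight. The limit $Y_\tau(h)+Y_\tau(h')$ is continuous and has the unique minimizer $(\xi_\tau,\xi_\tau)$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) proves (iii). ∎

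**Corollary 1.** *Assume (L1)–(L3) and (P). Then $\beta-\beta^*=O_p(n^{-1/2})$ if and only if $l\log\omega=O(n)$. If $l\log\omega/n\to\infty$, then for every $v\ne0$ and every fixed level in $(0,1)$, the equal-tailed credible interval for $v^T\beta$ covers $v^T\beta^*$ with probability tending to zero.*

*Proof.* Any subsequence with $\lambda\to\infty$ has a further subsequence in case (ii) or (iii) of Theorem 3. Let $\rho_n$ be its rate and $\xi$ its limit. Then $\sqrt n\rho_n\to\infty$. Also $P(v^T\xi=0)=0$, by normality or by Lemma A.3. Together with Theorem 3(i), this proves the first claim.

Let $t_n$ be a posterior quantile of $v^T\beta$ of order $u\in(0,1)$. Given the data,
$$
P\{|v^T(\beta-\beta')|>\eta\rho_n\}\ge\min(u,1-u)\,P\{|v^T\beta-t_n|>\eta\rho_n\}.
$$
The left side tends to zero in probability. Thus the two endpoints of the interval, centered at $v^T\beta^*$ and divided by $\rho_n$, converge jointly to the same variable $v^T\xi$, which is nonzero almost surely. ∎

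### 4.1 Example

Let the errors $e_i$ be $N(0,\sigma_*^2)$, so that $H=\sigma_*^{-2}$. In case (ii), the coordinatewise posterior median is asymptotically normal with covariance
$$
\frac{\pi\lambda}4\cdot\frac{\sigma_*^2}n\Sigma^{-1}.
$$
For a fixed proportion $\varepsilon>0$ of outliers of size $\omega=n$, this exceeds the least squares covariance for uncontaminated data by the factor $(\pi\varepsilon/4)\log n$. Coverage then tends to zero.

For $p=1$ and $\lambda\gg n^{1/3}$, the process $W_0/\pi$ is a two-sided Brownian motion $\mathbb B$, by Lemma A.3. Brownian scaling gives
$$
\xi_0\overset{d}{=}\Big\{\frac{4\pi^2g(0)}{(1-\varepsilon)H^2}\Big\}^{1/3}\operatorname*{argmin}_h\{\mathbb B(h)+h^2\}.
$$
Thus one sufficiently large outlier gives the posterior median a Chernoff limit distribution at rate $n^{-1/3}$.

## 5 Concluding remarks

When the DoFs are unknown, each outlier contributes a factor of order $\omega^{-\gamma}$, which pushes $\gamma$ to the lower end $\gamma_0$ of its prior. That endpoint decides how the conflict is resolved. If $\gamma_0=0$, the posterior of the coefficients collapses in a fixed sample. In large samples, the usual priors then lose both the root-$n$ rate and coverage once $l\log\omega/n\to\infty$. The dependence on $\omega$ is logarithmic, which is consistent with the good performance reported for moderate outliers.

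Truncating the prior at some $\gamma_0\in(0,1)$ prevents the collapse and restores the rate. For designs in general position, it also preserves the threshold $l\le k-p$. These results concern outliers in the $y$-direction along the paths $a+\omega b$. They do not cover diverging covariates or contamination chosen to create exact ties.

## Appendix A: The logarithmic loss

We use $M$, $Z$ and $\delta$ as in Section 4. All expectations here are unconditional.

**Lemma A.1.** *On compact subsets of $\mathbb R^p\times[0,\infty)$, we have $M(\beta,s)-M(0,s)\ge c|\beta|^2$, and $\partial_sM$ is continuous and positive. Moreover, $\partial_sM(0,0)=\pi g(0)$, and $M(\beta,s)-M(0,s)=\{H/2+o(1)\}\beta^T\Sigma\beta$ as $(\beta,s)\to0$.*

*Proof.* Put $\Phi(t,s)=E\log\langle e_1-t\rangle_s$, so that $M(\beta,s)=E\Phi(x_1^T\beta,s)$. The derivative $\partial_s\Phi$ is $\pi$ times the Poisson integral of $g$. This proves the claims about $\partial_sM$. By symmetry,
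$$
\partial_t\Phi=\int_0^\infty\frac{\{g(u-t)-g(u+t)\}u}{u^2+s^2}\,du,\qquad
\partial_t^2\Phi=-\int_0^\infty\frac{\{g'(t+u)-g'(t-u)\}u}{u^2+s^2}\,du.
$$
The first expression has the sign of $t$, strictly. The second is continuous up to $s=0$, because $g''$ is bounded and $g'$ is integrable. It is positive at $t=0$ and equals $H$ at $(0,0)$. Taylor's theorem and compactness complete the proof. ∎

**Lemma A.2.** *(i) Let $\mathcal Q\subset\mathbb R^p\times[\delta,\infty)$ be a cube of side $\Delta\le C$, and let $\delta\le\Delta'\le\Delta$. Then*
$$
E\sup_{\theta,\theta'\in\mathcal Q,\ |\theta-\theta'|_\infty\le\Delta'}|Z(\theta)-Z(\theta')|\le C\big\{\sqrt{n\Delta'\log(2\Delta/\Delta')}+\log^2n\big\}.
$$

*(ii) For $s_0\le1$ and any partial derivative $\partial^j$ of order $j\ge1$,*
$$
E\sup_{|\beta|\le s_0,\ s_0/2\le s\le2s_0}|\partial^jZ|\le C_j\sqrt n\,s_0^{1/2-j}.
$$

*(iii) Uniformly on $|\beta|\le R$ and $n^{-1/2}\le s\le1$, we have $\partial_sZ=o_p(n)$.*

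*Proof.* (i) For $\theta=(\beta,s)$, put $\zeta=x^T\beta+\mathrm is$, so that the loss is $\log|e-\zeta|$. Its increment is bounded in absolute value by
$$
\log\Big\{1+\frac{|\zeta-\zeta'|}{\min(|e-\zeta|,|e-\zeta'|)}\Big\}.
$$
Since $g$ is bounded and $\int\log^j(1+1/|u|)\,du\le Cj!$ for $j\ge2$, we obtain
$$
E\big|\log|e-\zeta|-\log|e-\zeta'|\big|^j\le Cj!\,|\theta-\theta'|\qquad(j\ge2).\tag{A.1}
$$
By Bernstein's inequality, the maximum of $N$ increments of $Z$ over distances at most $t$ has expectation at most $C\{\sqrt{nt\log(2N)}+\log(2N)\}$.

Chain through grids of mesh $2^{-j}\Delta'$, down to mesh $\delta/n^2$. There are $O(\log n)$ levels, and level $j$ has at most $C(2^j\Delta/\Delta')^{p+1}$ links. Summing over levels gives the stated bound. The remainder is negligible because $Z$ is $Cn/\delta$-Lipschitz.

(ii) A derivative of order $j$ of the loss is bounded by $C_j|e-\zeta|^{-j}$. Hence $E|\partial^jZ|^2\le C_jns^{1-2j}$ at each point. Rescale the region by $s_0$ and apply the Sobolev inequality, using $p+1$ further derivatives.

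(iii) The summands are bounded by $\sqrt n$ and have variance at most $C\sqrt n$. Bernstein's inequality gives $P(|\partial_sZ|>\eta n)\le2e^{-c_\eta\sqrt n}$ at each point. The Lipschitz constant is polynomial in $n$, so a union bound over a grid of polynomial size suffices. ∎

**Lemma A.3.** *For every $\tau\ge0$, the process $Y_\tau$ almost surely has a unique minimizer $\xi_\tau$, and $P(v^T\xi_\tau=0)=0$ for every $v\ne0$. For $\tau=0$, expression (13) equals $\pi^2E|x_1^T(h-h')|$.*

*Proof.* Up to sign, $\pi^{-1}(\log|u-t|-\log|u-t'|)$ is the Hilbert transform of the indicator of the interval between $t$ and $t'$. This transform is an $L^2$ isometry, which proves the last claim.

For every $\tau$, the argument for (A.1) shows that (13) is at most $C|h-h'|$. Dudley's bound gives continuous paths and $E\sup_{|h|\le j}|W_\tau(h)|\le C\sqrt j$. Hence $Y_\tau(h)\to\infty$ almost surely as $|h|\to\infty$, and a minimizer exists. A continuous Gaussian process whose increments all have positive variance almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). This applies on $\mathbb R^p$ and on each closed ball.

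Let $\tau>0$. Then $Y_\tau$ has smooth paths, and $\nabla Y_\tau(h)$ is Gaussian with a fixed nonsingular covariance, proportional to $\Sigma$. A $C^1$ random field from a space of dimension $p-1$ into $\mathbb R^p$, with bounded one-point densities, almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Thus $\nabla Y_\tau$ does not vanish on $\{v^Th=0\}$, and $v^T\xi_\tau\ne0$.

Let $\tau=0$. Take Gaussian white noise in $(x,u)$ whose control measure is the law of $x_1$ times Lebesgue measure. We can represent $W_0(h)/\pi$ as its integral against the signed indicator of the interval from $0$ to $x^Th$. Shifting the noise by $(x^T\theta)1\{|u|\le Cj\}$ adds $\pi\theta^T\Sigma h$ to $W_0(h)$ on $|h|\le j$. By the Cameron–Martin theorem, adding any linear function to $Y_0$ therefore preserves its null sets on each ball.

Let $\xi^{(j)}$ minimize $Y_0$ on $|h|\le j$, for $j=1,2,\dots$. Choose $h_0$ such that $v^Th_0$ is not an atom of any $v^T\xi^{(j)}$. Recenter the quadratic part of $Y_0$ at $h_0$, which adds a linear function and a constant. The minimizers of the new process on all these balls almost surely avoid $\{v^Th=v^Th_0\}$, and hence so does its global minimizer. Because $W_0$ has stationary increments, that global minimizer has the law of $h_0+\xi_0$. Thus $P(v^T\xi_0=0)=0$. ∎
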